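# Optimal inapproximability of learning Bayesian networks with BDeu

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks are commonly learned by minimizing the negative logarithm of the Bayesian Dirichlet equivalence uniform (BDeu) score. This paper determines how well that cost can be approximated in polynomial time. For $N$ binary variables and $n$ samples, the empty graph attains the ratio $O(\min\{N,n\})$. We prove that the ratio $\min\{N,n\}^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, even when the variable order is given. Choosing the parents of a single variable is NP-hard within $n^{1-\varepsilon}$, which is also optimal. The same results hold for K2 and factorized NML, and for BIC and AIC under the exponential time hypothesis.

## 1 Introduction

A standard way to learn a Bayesian network is to maximize the marginal likelihood under a Dirichlet prior, usually in the form of BDeu (Buntine, 1991; Heckerman *et al.*, 1995). The negative log-score, which we call the cost, is the length of a code for the data. Large problems are solved by heuristics, so it is natural to ask what guarantee on this length an efficient method can offer.

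Chickering (1996) proved that exact learning is NP-complete with a specially designed prior. Chickering, Heckerman and Meek (2004) proved hardness in the large-sample limit. Both proofs draw their difficulty from the unknown variable order, and neither determines an approximation ratio.

Koivisto (2006) studied parent assignment, the problem that remains when the order is known. He gave evidence that its BIC and AIC costs admit no constant ratio, and he proved NP-completeness for the normalized maximum likelihood (NML) cost. These results leave two questions. Is parent assignment NP-hard for Bayesian scores such as BDeu? What ratios are attainable, for one variable and for a whole network?

Ueno (2011) examined a different matter, the sensitivity of BDeu to its equivalent sample size (ESS). He split log-BDeu into a prior term and a likelihood term. For small hyperparameters, the prior term imposes a heavy penalty on every parent configuration, but the likelihood term returns that penalty wherever cells have no samples. He used this cancellation to explain why BDeu adds arcs on sparse data.

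This paper uses the same cancellation to answer both questions. A parent set that determines its child pays only for the configurations that occur in the data, however many parents it has. A cheap parent set can therefore be large enough to encode a graph coloring. We construct data on which a proper coloring produces few configurations, whereas an attempt to color a highly chromatic graph produces almost as many as there are samples.

The main result, Theorem 9, states that it is NP-hard to distinguish data whose best network costs about $N+n$ from data on which every network costs about $Nn$, the size of the raw table. Consequently, unless P = NP, no polynomial-time algorithm improves on the worst-case ratio of the empty graph by a polynomial factor.

## 2 Learning Bayesian networks from data

The input is a table with $n\ge4$ rows and binary columns $x_1,\dots,x_N$. A structure $g$ is a directed acyclic graph with parent sets $\Pi_i$, and its cost is

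$$C(g)=\sum_{i=1}^N c_i(\Pi_i).$$

*Structure learning* minimizes $C(g)$. *Ordered learning* does so subject to $\Pi_i\subseteq\{x_1,\dots,x_{i-1}\}$. *Parent assignment* minimizes $c_N(\Pi)$ alone. The number of parents is not restricted.

For a parent set $\Pi$ of $x_i$, let $n_{ijk}$ count the rows with parent configuration $j$ and $x_i=k\in\{0,1\}$, and put $n_{ij}=n_{ij0}+n_{ij1}$. There are $q(\Pi)=2^{|\Pi|}$ configurations. Let $d(\Pi)$ be the number that are *occupied*, meaning that $n_{ij}>0$. With natural logarithms, define

$$\phi(u,v)=u\log\frac{u+v}{u}+v\log\frac{u+v}{v},\qquad L_i(\Pi)=\sum_j\phi(n_{ij0},n_{ij1}),$$

where terms with a zero coefficient vanish. The function $\phi$ is nondecreasing in each argument. The quantity $L_i(\Pi)$ is $n$ times the empirical conditional entropy. It is zero exactly when $\Pi$ determines $x_i$ in the data.

The Dirichlet cost with hyperparameter $a>0$ is

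$$\begin{aligned}c_i(\Pi)={}&-\sum_j\bigl[\log\Gamma(2a)-2\log\Gamma(a)\bigr]\\&-\sum_j\Bigl[\sum_k\log\Gamma(a+n_{ijk})-\log\Gamma(2a+n_{ij})\Bigr].\end{aligned}\tag{1}$$

The two sums are Ueno's prior term and likelihood term. Fix a rational ESS $\alpha>0$. We consider two groups of costs.

**Occupancy costs.** Four of these are instances of (1):

- BDeu, with $a=\alpha/(2q(\Pi))$;
- K2, with $a=1$ (Cooper and Herskovits, 1992);
- the Jeffreys score, with $a=1/2$;
- BDs, with $a=\alpha/(2d(\Pi))$ (Scutari, 2016).

The fifth is factorized NML (Silander *et al.*, 2008),

$$c_i(\Pi)=L_i(\Pi)+\sum_j\log \mathcal N(n_{ij}),\qquad \mathcal N(m)=\sum_{u=0}^m\binom mu e^{-\phi(u,m-u)}.$$

**Table costs.** These are BIC, $L_i(\Pi)+\frac12q(\Pi)\log n$, AIC, $L_i(\Pi)+q(\Pi)$, and the NIP-BIC of Ueno (2011),

$$\sum_j\phi(n_{ij0}+a,n_{ij1}+a)+\tfrac12q(\Pi)\log(n+\alpha),\qquad a=\frac{\alpha}{2q(\Pi)}.$$

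We write $\mu(\Pi)=d(\Pi)$ for an occupancy cost and $\mu(\Pi)=q(\Pi)$ for a table cost. In both cases $\mu(\Pi)\ge d(\Pi)$.

## 3 Previous works

The closest result is that of Koivisto (2006). For parent assignment with BIC or AIC, he showed that a ratio below 2 would solve the logarithmic dominating set problem in polynomial time, and that any constant ratio is unlikely. We know of no NP-hardness proof for parent assignment with BDeu. Correia, Cussens and de Campos (2020), who develop pruning rules for BDeu, still appeal to the BIC result as evidence of intractability.

Dasgupta (1999) proved a constant-factor hardness result for the likelihood cost of polytrees. Ziegler (2008), Kundu *et al.* (2024) and Harviainen *et al.* (2026) studied approximation when local scores are supplied as input and their sum is maximized. That formulation does not include the search for parent sets in a data table.

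Our proofs use the following three theorems.

**Theorem 1.** *(Feige and Kilian, 1998; derandomized by Zuckerman, 2007) For every fixed $0<\delta<1/2$, it is NP-hard to distinguish graphs on $m$ vertices with chromatic number at most $m^\delta$ from those with chromatic number at least $m^{1-\delta}$.*

A label cover instance is a bipartite multigraph in which each edge $e$ carries a possibly partial map $\pi_e$ from left labels to right labels. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end.

**Theorem 2.** *(Moshkovitz and Raz, 2010) For every fixed $\beta>0$, a 3SAT formula of size $\nu$ can be mapped in polynomial time to a label cover instance with at most $\nu^{1+o(1)}$ edges and label sets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\beta$ of them.*

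**Theorem 3.** *(Weil; see Lidl and Niederreiter, 1997, Theorem 5.41) Let $p$ be an odd prime and $\lambda$ the Legendre symbol. Every nonconstant monic squarefree polynomial $P$ over $\mathbb F_p$ satisfies*

$$\Bigl|\sum_{z\in\mathbb F_p}\lambda(P(z))\Bigr|\le(\deg P-1)\sqrt p.$$

The exponential time hypothesis (ETH) implies that 3SAT formulas of size $\nu$ cannot be decided in time $\exp(\nu^{c})$ for any $c<1$ (Impagliazzo *et al.*, 2001). We use it only in this form.

## 4 Non-asymptotic analysis of the costs

The expansions of Ueno (2011) treat the structure as fixed, as does the earlier small-ESS analysis of Steck and Jaakkola (2002). Our parent sets will have exponentially many configurations. This section therefore gives a form of the cancellation that is uniform in the parent set.

### 4.1 Analysis of local costs

**Theorem 4.** *For each cost in Section 2 there is a constant $\kappa$ such that, for all data and all parent sets:*

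*(i) $c_i(\Pi)\ge\max\{L_i(\Pi),\ \mu(\Pi)\log2\}$.*

*(ii) If $\Pi$ determines $x_i$, then $c_i(\Pi)\le\kappa\,\mu(\Pi)\log n$.*

*(iii) $c_i(\emptyset)\le L_i(\emptyset)+\kappa\log n$. In particular, $c_i(\emptyset)=O(n)$.*

*Proof.* Consider (1) and a configuration with counts $u,v$. Its share of the two terms is

$$-\log\mathbb E\bigl[\theta^u(1-\theta)^v\bigr],\qquad \theta\sim\mathrm{Beta}(a,a).$$

If $u=v=0$, the terms cancel exactly. Otherwise the expectation is at most $1/2$. It is also at most $\max_\theta\theta^u(1-\theta)^v=e^{-\phi(u,v)}$. This proves (i), for every $a>0$.

If $u\ge1$ and $v=0$, the parts that diverge as $a\to0$ still cancel, and the share equals

$$\sum_{t=0}^{u-1}\log\frac{2a+t}{a+t}\le\log2+a\sum_{t=1}^{u-1}\frac1t\le\log 2+a(1+\log n).$$

The case $u=0$ is symmetric. Since $a\le\max\{1,\alpha/2\}$, we obtain (ii).

For $\Pi=\emptyset$, the hyperparameter is a constant. For fixed $c>0$ and integers $0\le m\le n$, we have $\log\Gamma(m+c)=\log m!+O(\log n)$. Hence the cost is $\log\binom nu+O(\log n)$. The inequality $\log\binom nu\le\phi(u,n-u)$ gives (iii).

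For factorized NML, $\mathcal N(0)=1$. For $m\ge1$, each summand of $\mathcal N(m)$ is at most 1, and the two extreme summands equal 1. Thus $2\le \mathcal N(m)\le m+1$, which gives all three statements.

For BIC and AIC the statements are immediate from $n\ge4$. For NIP-BIC they follow from

$$0\le\phi(u+a,v+a)-\phi(u,v)\le2\int_0^{\alpha/2}\log\frac{n+\alpha}{t}\,dt=O(\log n),$$

which is obtained by differentiating $\phi(u+t,v+t)$ in $t$. □

For BDeu, the bounds in (i) are known from work on pruning (de Campos and Ji, 2011; Correia *et al.*, 2020). Together with (ii), they show that the cost of a determining parent set is its number of occupied configurations, up to a logarithmic factor.

### 4.2 Analysis of the empty graph

**Corollary 1.** *The empty parent set has ratio $O(n)$ for parent assignment. The empty graph has ratio $O(\min\{N,n\})$ for structure learning and for ordered learning.*

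*Proof.* Every local cost is at least $\log2$, and $c_i(\emptyset)=O(n)$. This gives the ratio $O(n)$ for all three problems.

Put $\Lambda=\max_iL_i(\emptyset)$. By (i) and the chain rule, every structure costs at least $n$ times the empirical joint entropy, and hence at least $\Lambda$. If some column is not constant, then $\Lambda\ge\log\binom nu\ge\log n$ for some $0<u<n$. By (iii), the empty graph then costs at most $(1+\kappa)N\Lambda$.

If all columns are constant, all the values $c_i(\emptyset)$ are equal. Every structure has a parentless variable, so the ratio is at most $N$. □

## 5 Construction of hard data

The construction has three ingredients:

1. a covering problem that is hard to approximate;
2. many target variables, none of which can be cheaply predicted from the others;
3. auxiliary variables that have a small total cost, but that reveal a target only to a parent set containing a cover.

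The use of covers to encode feature selection is standard (Davies and Russell, 1994; Koivisto, 2006). Coloring gaps have been applied to proper learning by Alekhnovich *et al.* (2008).

Fix a rational $0<\eta<1/4$. A *covering system* consists of an odd prime $p$, a nonempty set $V$, subsets $V_f\subseteq V$ indexed by $f\in F$, and a family $\mathcal R$ of subsets of $F$, such that

$$|V|\le p^\eta,\qquad |F|\le p^\eta,\qquad|\mathcal R|\le p.\tag{2}$$

A *cover* is a set $S\subseteq F$ with $\bigcup_{f\in S}V_f=V$. Its *width* is

$$\omega(S)=\begin{cases}|\{R\cap S:R\in\mathcal R\}|&\text{for occupancy costs,}\\ 2^{|S|}&\text{for table costs.}\end{cases}$$

The system is *narrow* if some cover has width at most $p^\eta$. It is *wide* if every cover has width at least $p^{1-\eta}$. Throughout, instances are assumed to be sufficiently large, since those of bounded size can be solved directly.

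### 5.1 Analysis of covers for occupancy costs

**Theorem 5.** *For occupancy costs, it is NP-hard to distinguish narrow systems from wide systems, with $p$ written in unary.*

*Proof.* Put $t=\lceil2/\eta\rceil$ and $\delta=1/(4t^2)$. Take a graph from Theorem 1, with vertex set $V$ of size $m$, and let $K=\lfloor m^\delta\rfloor$. Define

$$F=V\times\{1,\dots,K\},\qquad V_{(v,c)}=\{v\},$$

$$\mathcal R=\{Q\times\{c\}: Q\text{ is a clique with }t\text{ vertices},\ 1\le c\le K\}.$$

Choose a prime $p\in[Km^t,2Km^t]$. Since $p^\eta\ge m^2$, condition (2) holds. The construction takes polynomial time because $t$ is constant.

Suppose that the graph has a proper coloring $c(\cdot)$ with $K$ colors. Then $S=\{(v,c(v)):v\in V\}$ is a cover that meets each member of $\mathcal R$ in at most one element. Hence $\omega(S)\le m+1\le p^\eta$.

Suppose instead that the chromatic number is at least $m^{1-\delta}$, and let $S$ be any cover. The $K$ sets $U_c=\{v:(v,c)\in S\}$ have union $V$. Therefore one of them, say $U_c$, induces a graph with chromatic number at least $m^{1-2\delta}$.

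Put $\ell=\lceil2m^{2\delta}\rceil$, and remove independent sets of size $\ell$ from $U_c$ for as long as possible. There are at most $m/\ell\le m^{1-2\delta}/2$ removals, and each lowers the chromatic number by at most one. The remaining set $U$ thus has at least $m^{1-2\delta}/2$ vertices and no independent set of size $\ell$.

Let $r=\ell^{t-1}$, so that $t\le r\le|U|$ for large $m$. By Erdős and Szekeres (1935), a graph with at least $\binom{\ell+t-2}{t-1}$ vertices has a $t$-clique or an independent $\ell$-set. This binomial coefficient is at most $r$, so every $r$-subset of $U$ contains a $t$-clique. By double counting, the number of $t$-cliques in $U$ is at least

$$\binom{|U|}{t}\Big/\binom rt\ \ge\ (|U|/r)^t=\Omega\bigl(m^{t-2\delta t^2}\bigr)=\Omega\bigl(m^{t-1/2}\bigr).$$

Each such clique $Q$ has $Q\times\{c\}\subseteq S$, so these cliques give distinct intersections with $S$. Since $p^{1-\eta}\le p/m^2\le2m^{t+\delta-2}$, the system is wide. □

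### 5.2 Analysis of covers for table costs

Table costs require covers of logarithmic size. We obtain them from a version of the reduction of Lund and Yannakakis (1994), followed by the familiar device of merging sets (see, e.g., Cygan *et al.*, 2009).

**Theorem 6.** *For table costs, a 3SAT formula of size $\nu$ can be mapped in time $p^{O(1)}$ to a covering system with $\log p=\nu^{1/2+o(1)}$. The system is narrow if the formula is satisfiable, and wide otherwise.*

*Proof.* Put $t=\lceil1/\eta\rceil$ and $\rho=2t+2$. Apply Theorem 2 with $\beta<\rho^{-2}$, and let $E$ be the edge set. By repeating all edges equally often, we may assume that $s=2|E|$ satisfies $\nu\le s\le\nu^{1+o(1)}$.

Create a basic set $(x,i,\sigma)$ for each vertex $x$, index $1\le i\le\deg x$ and label $\sigma$ of $x$. The elements of $V$ are the tuples $(e,i,i',Z)$, where $e=(x,y)$ is an edge, $1\le i\le\deg x$, $1\le i'\le\deg y$, and $Z$ is a set of right labels. Such an element belongs to $(x,i,\sigma)$ when $\pi_e(\sigma)\in Z$, and to $(y,i',\sigma')$ when $\sigma'\notin Z$. It belongs to no other basic set.

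A labeling that satisfies all edges gives a cover by $s$ basic sets: take the label of each vertex with every index.

Conversely, consider a cover by at most $\rho s$ basic sets. For each nonisolated vertex $x$, choose an index $i_x$ at which the fewest labels are used, and let $A_x$ be the set of these labels. Then

$$\sum_{(x,y)\in E}(|A_x|+|A_y|)=\sum_x|A_x|\deg x\le2\rho|E|.$$

For each edge $e=(x,y)$, the element $(e,i_x,i_y,A_y)$ is covered, so $\pi_e(\sigma)\in A_y$ for some $\sigma\in A_x$. Independent uniform labels from the sets $A_x$ therefore satisfy $e$ with probability at least

$$\frac1{|A_x||A_y|}\ge\frac4{(|A_x|+|A_y|)^2}.$$

By convexity, the expected satisfied fraction is at least $\rho^{-2}>\beta$. Thus an unsatisfiable formula requires more than $\rho s$ basic sets.

Let $M=O(s^3)$ bound both $|V|$ and the number of basic sets. Put

$$k=\lceil\sqrt s\,\rceil\lceil\log_2M\rceil,\qquad \ell=\lceil s/k\rceil.$$

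For large $s$ we have $k\le s$, and therefore $\ell\le\min\{\lceil\sqrt s\,\rceil,\,2s/k\}$. Let $F$ consist of all $\ell$-tuples of basic sets, let $V_f$ be the union of the tuple $f$, and let $\mathcal R=\emptyset$. Choose a prime $p\in[2^{tk},2^{tk+1}]$. Then $|V|,|F|\le M^\ell\le2^k\le p^\eta$, and $p$ and the running time are as stated.

A satisfiable formula gives a cover by at most $k$ tuples, whose width is at most $p^\eta$. For an unsatisfiable formula, every cover has more than $\rho s/\ell\ge(t+1)k$ tuples, so its width is at least $p$. □

### 5.3 Analysis of target variables

Copies of a single hard target would not make a whole network expensive, because one copy would predict all the others. We use Legendre symbols to obtain nearly independent targets, as in Alon *et al.* (1992).

Fix a rational $\gamma>0$, and put $T=\lceil p^\gamma\rceil$ and $D=\lceil\gamma\rceil+1$. There are $(1+o(1))p^D/D$ monic irreducible polynomials of degree $D$ over $\mathbb F_p$. We can therefore list $T$ distinct ones, $P_1,\dots,P_T$, in time $p^{O(1)}$. They have no roots in $\mathbb F_p$, because $D\ge2$. Define $h_\tau:\mathbb F_p\to\{0,1\}$ by

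$$(-1)^{h_\tau(z)}=\lambda(P_\tau(z)).$$

For $J\subseteq\{1,\dots,T\}$ write $h_J=(h_\tau)_{\tau\in J}$. Put $B=p/(2D\log_2p)^2$.

**Theorem 7.** *Let $z$ be uniform on $\mathbb F_p$, and let $\tau\notin J$. Then either the conditional entropy $H(h_\tau(z)\mid h_J(z))$ is at least $\log(8/5)$, or $h_J$ takes at least $2B/5$ values.*

*Proof.* Let $I$ be any set of $\ell$ indices with $2^\ell\le B$. Products of distinct polynomials $P_\sigma$ are squarefree. Parseval's identity and Theorem 3 therefore give

$$\sum_{u\in\{0,1\}^I}\Pr(h_I=u)^2=2^{-\ell}\sum_{I'\subseteq I}\Bigl(\mathbb E\,\lambda\Bigl(\prod_{\sigma\in I'}P_\sigma(z)\Bigr)\Bigr)^2\le2^{-\ell}+\frac{D^2\ell^2}{p}\le\frac54\,2^{-\ell}.$$

The last step uses $\ell\le\log_2p$, which gives $D^2\ell^2/p\le1/(4B)$. By Jensen's inequality,

$$H(h_I)\ge\ell\log2-\log(5/4).\tag{3}$$

If $2^{|J|+1}\le B$, apply (3) to $I=J\cup\{\tau\}$ and subtract $H(h_J)\le|J|\log2$. This gives the first alternative.

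Otherwise $J$ has a subset $I$ of size $\ell=\lfloor\log_2B\rfloor$. By (3), $h_I$ takes at least $\frac45 2^\ell\ge2B/5$ values, and so does $h_J$. □

Each $h_\tau$ is nevertheless easy to compute from the $b=\lceil\log_2p\rceil$ bits of $z$. Evaluate $P_\tau(z)^{(p-1)/2}$ modulo $p$ by repeated squaring, and compare the result with 1. This yields a circuit of $O(b^3)$ two-input AND and XOR gates whose sources are the bits of $z$ and the constant 1.

Let the $T$ circuits share these $b+1$ sources. Let $W$ be the set of all sources and gates, so that $|W|=O(Tb^3)$. We write $w(z)$ for the value at $w\in W$, and $w_\tau$ for the output that computes $h_\tau$.

### 5.4 Analysis of the dataset

Given a covering system, form the following table. Its columns are a marker $x_*$, an auxiliary variable $x_{w,f}$ for each $(w,f)\in W\times F$, and targets $y_1,\dots,y_T$.

| Rows | $x_*$ | $x_{w,f}$ | $y_\tau$ |
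|---|---|---|---|
| a main row for each $(v,z)\in V\times\mathbb F_p$ | $0$ | $w(z)\,\mathbf 1[v\in V_f]$ | $h_\tau(z)$ |
| a probe row for each $R\in\mathcal R$ | $1$ | $\mathbf 1[f\in R]$ | $0$ |

The marker comes first. The auxiliary variables follow in a topological order of $W$, and the targets come last. The table can be built in time $p^{O(1)}$, and (2) gives

$$p\le n\le2p^{1+\eta},\qquad T\le N\le Tp^{\eta+o(1)}.\tag{4}$$

**Theorem 8.** *The following hold for each cost in Section 2.*

*(a) If the system is narrow, some structure consistent with the column order costs at most $(N+n)p^{\eta+o(1)}$. In it, each $y_\tau$ costs at most $p^{\eta+o(1)}$ and has parents only among $x_*$ and the variables $x_{w_\tau,f}$.*

*(b) If the system is wide, each $y_\tau$ costs at least $p^{1-\eta}\log2$, whichever other columns are its parents.*

*Proof.* (a) Let $S$ be a cover with $\omega(S)\le p^\eta$. We choose the parents in three groups.

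Give no parents to $x_*$, or to $x_{w,f}$ when $w$ is a source. There are $1+(b+1)|F|$ such columns. By Theorem 4(iii), they cost at most $np^{\eta+o(1)}$ in total.

If $w$ is a gate with inputs $w',w''$, give $x_{w,f}$ the parents $x_*$, $x_{w',f}$ and $x_{w'',f}$. Both AND and XOR map $(0,0)$ to 0. Hence, on main rows, $x_{w,f}$ is the gate applied to $x_{w',f}$ and $x_{w'',f}$. On probe rows it equals $x_{w',f}$. The marker separates the two kinds of row, so the parents determine the child, and $\mu\le8$. By Theorem 4(ii), these columns cost $O(N\log n)$ in total.

Give $y_\tau$ the parent set $\Pi=\{x_*\}\cup\{x_{w_\tau,f}:f\in S\}$. Since $S$ is a cover, every row satisfies

$$y_\tau=(1-x_*)\max_{f\in S}x_{w_\tau,f}.$$

For table costs, $\mu(\Pi)=2\omega(S)$. For occupancy costs, note that on a main row $(v,z)$ the configuration is zero if $h_\tau(z)=0$, and depends only on $v$ otherwise. The probe rows contribute $\omega(S)$ configurations, so $\mu(\Pi)\le1+|V|+\omega(S)$. In both cases $\mu(\Pi)\le3p^\eta$. By Theorem 4(ii), each target costs at most $p^{\eta+o(1)}$. Adding the three groups proves (a).

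(b) Let $\Pi$ be any parent set of $y_\tau$, and put

$$S=\{f:x_{w,f}\in\Pi\text{ for some }w\},\qquad J=\{\sigma:y_\sigma\in\Pi\}.$$

Suppose first that $S$ is a cover. The configuration of $\Pi$ on the probe row $R$ determines $R\cap S$. Moreover, $|\Pi|\ge|S|$. For either kind of cost, it follows that $\mu(\Pi)\ge\omega(S)\ge p^{1-\eta}$. Theorem 4(i) gives the claim.

Suppose next that $S$ leaves some $v\in V$ uncovered. On the $p$ main rows $(v,z)$, all parents other than targets are zero. Deleting rows cannot increase $L_i$ or $d$, so we may bound both from below using these rows alone. Theorem 7 shows that either $L_i(\Pi)\ge p\log(8/5)$ or $d(\Pi)\ge2B/5$, where $i$ is the index of $y_\tau$. By Theorem 4(i), the cost is $\Omega(p/\log^2p)$, which exceeds $p^{1-\eta}$ for large $p$. □

Part (b) does not use acyclicity. For this reason the same data are hard with and without a given order.

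## 6 Hardness of learning

For an occupancy cost, we call a problem *hard* if it is NP-hard. For a table cost, we call it *hard* if, under ETH, it cannot be solved in time $\exp((\log n)^{2-\delta})$ for any fixed $0<\delta<1$. In the statements below $N$ is polynomially bounded in $n$, so the latter condition excludes polynomial time.

**Theorem 9.** *Fix a cost from Section 2, a rational $\gamma>0$, and $0<\varepsilon<\min\{1,\gamma\}/3$. On binary data with $n^{\gamma-\varepsilon}\le N\le n^{\gamma+\varepsilon}$, it is hard to distinguish the following cases.*

*Yes: some structure consistent with the column order has $C(g)\le(N+n)\,n^{\varepsilon}$.*

*No: every structure has $C(g)\ge Nn^{1-\varepsilon}$.*

*Proof.* Choose a rational $0<\eta\le\varepsilon/(4+\gamma)$. Apply the construction of Section 5.4 to the system given by Theorem 5 or Theorem 6, according to the cost. For large $p$, (4) gives

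$$n^{\gamma-\gamma\eta}\le(n/2)^{\gamma/(1+\eta)}\le p^\gamma\le N\le n^{\gamma+2\eta},$$

so $N$ lies in the required range.

If the system is narrow, Theorem 8(a) gives a structure consistent with the order whose cost is at most $(N+n)n^{2\eta}$.

If the system is wide, we use Theorem 8(b), the bounds (4) and the nonnegativity of local costs. Every structure then satisfies

$$C(g)\ge Tp^{1-\eta}\log2\ge Nn\,p^{-3\eta-o(1)}\ge Nn^{1-4\eta}.$$

For occupancy costs, the whole reduction takes polynomial time. For table costs, it takes time $\exp(\nu^{1/2+o(1)})$, and $\log n=\nu^{1/2+o(1)}$. An algorithm with running time $\exp((\log n)^{2-\delta})$ would then decide 3SAT in time $\exp(\nu^{1-\delta/2+o(1)})$, contrary to ETH. □

**Corollary 2.** *For every $\varepsilon>0$, no polynomial-time algorithm approximates structure learning or ordered learning within $\min\{N,n\}^{1-\varepsilon}$. This holds for occupancy costs unless P = NP, and for table costs unless ETH fails.*

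*Proof.* Apply Theorem 9 with a parameter $\varepsilon'$. The ratio of its two thresholds is at least $\frac12\min\{N,n\}\,n^{-2\varepsilon'}$. For small $\varepsilon'$, this exceeds $\min\{N,n\}^{1-\varepsilon}$ by an unbounded factor. The cost of a given structure can be evaluated to additive error 1 in polynomial time. An approximation algorithm would therefore distinguish the two cases. □

By Corollary 1, the exponent is optimal. Since $\gamma$ is arbitrary, the hardness applies both when samples greatly outnumber variables and when variables greatly outnumber samples.

**Corollary 3.** *For each cost in Section 2 and every $0<\varepsilon<1/2$, it is hard to distinguish parent assignment instances with optimum at most $n^\varepsilon$ from those with optimum at least $n^{1-\varepsilon}$, even when $N\le n^\varepsilon$.*

*Proof.* Use the same reduction with $\gamma=1$ and $\eta\le\varepsilon/3$. Keep only the columns $x_*$, $x_{w_1,f}$ $(f\in F)$ and $y_1$. Then $N=|F|+2\le n^\varepsilon$. By Theorem 8 and (4), the optimum for $y_1$ is at most $n^{2\eta}$ in the narrow case and at least $n^{1-3\eta}$ in the wide case. The running times are as in Theorem 9. □

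Silander, Kontkanen and Myllymäki (2007) proposed choosing the ESS from the data. This does not remove the difficulty.

**Corollary 4.** *Theorem 9 and Corollary 3 remain true for BDeu when its cost is replaced by the infimum over $\alpha>0$, with either one ESS for the network or one for each variable.*

*Proof.* The lower bounds use only Theorem 4(i), which holds for every positive hyperparameter. The upper bounds hold with $\alpha=1$. □

The two groups of costs require different notions of hardness. For table costs, Theorem 4(i) and (iii) recover the known fact that optimal parent sets have at most $\log_2n+O(1)$ members. Parent assignment and ordered learning can thus be solved in time $\exp(O(\log N\log n))$. The exponent 2 in our time bound is therefore optimal for these problems, and they cannot be NP-hard unless NP has quasi-polynomial-time algorithms.

For BDeu, Corollary 3 excludes any comparable pruning rule. Unless NP has quasi-polynomial-time algorithms, no quasi-polynomial-time procedure can list candidate parent sets so that one of them is always within a factor $n^{1-\varepsilon}$ of the optimum. This gives a worst-case explanation for the observation of Correia *et al.* (2020) that pruning is much less effective for BDeu than for BIC.

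## 7 Conclusions

This paper determined the polynomial-time approximability of learning Bayesian networks from a binary data table. Up to arbitrarily small changes in the exponent, the best ratio is $\min\{N,n\}$ for a network and $n$ for one parent set. The lower bounds assume only P ≠ NP for BDeu, K2, the Jeffreys score, BDs and factorized NML. They assume ETH for BIC, AIC and NIP-BIC. For the Dirichlet scores, the source of NP-hardness is the cancellation between the prior term and the likelihood term, which lets very large parent sets be cheap.

These are worst-case results, and the constructed data contain deterministic relations. They do not exclude good guarantees under assumptions on the generating distribution. It also remains to decide whether ETH can be replaced by P ≠ NP in Corollary 2 for BIC when no order is given.
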